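\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Bc}{\bar{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{sett}{Setting}
\newtheorem{example}{Example}

\title{Nearest Neighbor Characterizations of Lebesgue Points\\ under Arbitrary Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{keywords:} Lebesgue points, nearest neighbors, distance ties, Nagata dimension

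\begin{abstract}
Cesari and Colomboni characterized the Lebesgue points of a bounded function by the convergence of its nearest neighbor estimate, under either of two sufficient conditions on distance ties. We give necessary and sufficient conditions, for bounded and for integrable functions, and we determine the asymptotic error of the worst tie-breaking rule up to an optimal factor $4$. We then identify the complete separable metric spaces in which, for every distribution and every integrable function, the estimate converges at almost every point however ties are broken. They are the spaces of $\sigma$-finite Nagata dimension that contain no \emph{isosceles Cantor set}. These are also exactly the spaces in which the $k$-Nearest Neighbor classifier is universally consistent under every tie-breaking rule.
\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on a metric space $(\cX,d)$, and write $B_r(x)$, $\Bc_r(x)$ and $S_r(x)$ for the open ball, the closed ball and the sphere. The \emph{Lebesgue points} of an integrable function $\eta$ are the points $x$ of the support of $\mu$ at which
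\[
 \frac{1}{\mu(\Bc_r(x))}\int_{\Bc_r(x)}|\eta-\eta(x)|\dif\mu\to0\;,\qquad r\to0^+\;.
\]
Draw $X,X_1,X_2,\ldots$ independently from $\mu$, and let $X^x_m$ be one of the points of $X_1,\ldots,X_m$ closest to $x$. The use of Lebesgue points to prove that $\eta(X^x_m)$ approaches $\eta(x)$ goes back to Devroye \cite{Dev81a,Dev81b}, who worked in $\R^d$ and broke ties by index. Cesari and Colomboni \cite[Theorem~5]{CC} turned this into an equivalence. For bounded $\eta$, they showed that $x$ is a Lebesgue point if and only if $\eta(X^x_m)\to\eta(x)$ in $\cL^1$, provided that either
\begin{equation}\label{e:cc1}
 \limsup_{r\to0^+}\frac{\mu(S_r(x))}{\mu(B_r(x))}<\infty\;,
\end{equation}
or there is a constant $C$ such that, for all large $m$ and all small $r$ with $\mu(S_r(x))>0$,
\begin{equation}\label{e:cc2}
 \E\bigl[|\eta(X^x_m)-\eta(x)|\bigm| X^x_m\in S_r(x)\bigr]\le C\,\E\bigl[|\eta(X)-\eta(x)|\bigm| X\in S_r(x)\bigr]\;.
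\end{equation}
Condition \eqref{e:cc2} holds for their ISIMINs, the rules that select an index using only the distances and an independent random source. They also gave an example of a point at which the equivalence fails. Their results do not say what the exact conditions are, or whether the failure can affect a set of positive measure.

The global theory has since been completed for uniformly random tie-breaking. In a complete separable space, the Lebesgue--Besicovitch differentiation theorem holds for all measures exactly when the space has $\sigma$-finite Nagata dimension \cite{Pre83,AQ}. In that case the $k$-Nearest Neighbor classifier is universally consistent \cite{CG,CD,CKP}, and Pestov \cite{Pes} proved the converse. Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW} give criteria for regression with unbounded responses when ties have probability zero. As for other ways of breaking ties, Collins, Kumari and Pestov \cite[Remarks~3.4 and~4.9]{CKP} observe that Stone's Euclidean argument \cite{Sto} is insensitive to the rule because of a strict form of the Nagata inequality. They also show that ties can be ever-present in Nagata dimension zero. We know of no earlier description of the spaces in which every rule works.

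\paragraph{Our contributions.}
At a fixed point of an arbitrary metric space, we replace \eqref{e:cc1} and \eqref{e:cc2} by exact conditions and drop the boundedness of $\eta$ (Theorem~\ref{t:point}). Let $W_m$ be the largest value of $\E|\eta(X^x_m)-\eta(x)|$ over all ways of breaking ties, and put
\[
 \Lambda^*(r):=\int_0^\infty\min\Bigl\{1,\frac{\mu\bigl(\Bc_r(x)\cap\{|\eta-\eta(x)|>t\}\bigr)}{\mu(B_r(x))}\Bigr\}\dif t\;.
\]
The ball is closed in the numerator and open in the denominator. For every integrable $\eta$ we prove that
\[
 \tfrac14\limsup_{r\to0^+}\Lambda^*(r)\le\limsup_{m\to\infty}W_m\le\limsup_{r\to0^+}\Lambda^*(r)\;,
\]
and that both constants are optimal. We also determine the individual rules for which the equivalence of \cite{CC} holds for all bounded functions, and those for which it holds for all integrable functions. The two classes differ.

Our main result (Theorem~\ref{t:main}) concerns almost every point. Call a Cantor set \emph{isosceles} if, at each of its binary splittings, every point of the right half is equidistant from all points of the left half. For a complete separable space, we prove that the following are equivalent:
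\begin{itemize}
\item the space has $\sigma$-finite Nagata dimension and contains no isosceles Cantor set;
\item for every $\mu$, hypothesis \eqref{e:cc1} holds at $\mu$-almost every point;
\item for every $\mu$, the upper limit in \eqref{e:cc1} is \emph{zero} at $\mu$-almost every point;
\item for every $\mu$ and every integrable $\eta$, we have $W_m\to0$ at $\mu$-almost every point.
\end{itemize}
Finite-dimensional normed spaces and complete Riemannian manifolds are of this kind. In them, the characterization of \cite{CC} holds for all integrable functions and all rules, outside one null set that depends only on $\mu$. In contrast, an isosceles Cantor set makes it fail on a set of measure arbitrarily close to $1$. Uncountable complete separable ultrametric spaces always contain such a set.

Finally, the same geometric condition is necessary and sufficient for the classical limits of the $1$- and $k$-Nearest Neighbor classification risks to hold under every tie-breaking rule (Theorem~\ref{t:class}).

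\paragraph{Outline of the paper.}
Section~\ref{s:point} treats a fixed point, Section~\ref{s:ae} treats almost every point, and Section~\ref{s:class} treats classification. Appendix~\ref{s:app} contains a lemma on perfect sets.

\section{Lebesgue vs Nearest Neighbor at a fixed point}\label{s:point}

\subsection{Preliminaries and definitions}

\begin{sett}
In this section $(\cX,d)$ is any metric space, and $X,X_1,X_2,\ldots$ are independent with Borel law $\mu$. The point $x$ lies in the support of $\mu$, that is, $\mu(B_r(x))>0$ for all $r>0$. We omit the center $x$ from balls and spheres, and set $B_0=\varnothing$, $\Bc_0=\{x\}$. The function $\eta\colon\cX\to\R$ is Borel and $\mu$-integrable, and $f:=|\eta-\eta(x)|$.
\end{sett}

\begin{definition}[Rules and worst-case error]
A set $I\subset\{1,\ldots,m\}$ is \emph{admissible} for $x$ if $d(x,X_i)\le d(x,X_j)$ whenever $i\in I$ and $j\in\{1,\ldots,m\}\setminus I$. A \emph{rule} is a sequence of $\cX$-valued random variables $(X^x_m)_{m\in\N}$ such that, for each outcome, $X^x_m=X_i$ for some admissible singleton $\{i\}$. We write $\nu_m$ for the law of $X^x_m$, and say that the rule \emph{converges} for $\eta$ if $\E f(X^x_m)\to0$. For $1\le k\le m$, let
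\[
 W_{m,k}:=\E\Bigl[\max_{I\text{ admissible},\,|I|=k}\ \frac1k\sum_{i\in I}f(X_i)\Bigr]\;,\qquad W_m:=W_{m,1}\;.
\]
\end{definition}

The rule that breaks ties in favor of the largest value of $f$ attains $W_m$ for all $m$. So $W_m\to0$ if and only if every rule converges.

\begin{definition}[Robust Lebesgue point]
For $r>0$, let
\[
 \Lambda(r):=\frac1{\mu(\Bc_r)}\int_{\Bc_r}f\dif\mu\;,\qquad
 \Lambda^*(r):=\int_0^\infty\min\Bigl\{1,\frac{\mu(\Bc_r\cap\{f>t\})}{\mu(B_r)}\Bigr\}\dif t\;.
\]
We call $x$ a \emph{robust Lebesgue point} if $\Lambda^*(r)\to0$ as $r\to0^+$.
\end{definition}

For bounded $\eta$, this says that $\mu(\Bc_r\cap\{f>t\})=o(\mu(B_r))$ for each $t>0$. The layer cake formula gives
\begin{equation}\label{e:compare}
 \Lambda(r)\le\Lambda^*(r)\le\frac1{\mu(B_r)}\int_{\Bc_r}f\dif\mu=\Bigl(1+\frac{\mu(S_r)}{\mu(B_r)}\Bigr)\Lambda(r)\;.
\end{equation}
In particular, since $f(x)=0$, an atom of $\mu$ is always a robust Lebesgue point.

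\begin{lemma}\label{l:basic}
For every rule and every Borel function $g\ge0$,
\[
 m\int g(y)\bigl(1-\mu(\Bc_{d(x,y)})\bigr)^{m-1}\dif\mu(y)\le\E g(X^x_m)\le m\int g(y)\bigl(1-\mu(B_{d(x,y)})\bigr)^{m-1}\dif\mu(y)\;.
\]
\end{lemma}
\begin{proof}
The point $X_i$ must be selected if all other sample points are strictly farther from $x$. It can be selected only if none is strictly closer. Condition on $X_i$ and sum over $i$.
\end{proof}

Since $mu(1-u)^{m-1}\le1$ on $[0,1]$, the upper bound yields, for Borel sets $A$,
\begin{equation}\label{e:dom}
 \nu_m(A)\le m\,\mu(A)\;,\qquad\text{and}\qquad\nu_m(A)\le\frac{\mu(A)}{\mu(B_r)}\quad\text{if }A\cap B_r=\varnothing,\ r>0\;.
\end{equation}

\subsection{Nearest Neighbor \texorpdfstring{$\implies$}{implies} robust Lebesgue}

The first inequality below is a quantitative form of \cite[Theorem~1]{CC}, with the same idea of proof. For the second one, we match the sample size to the mass of the \emph{open} ball. That ball is then empty with constant probability, and the rule may choose among all the samples on the sphere.

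\begin{theorem}\label{t:lower}
Every rule satisfies $\limsup_m\E f(X^x_m)\ge e^{-1}\limsup_{r\to0^+}\Lambda(r)$. Moreover,
\[
 \limsup_{m\to\infty}W_m\ge\tfrac14\limsup_{r\to0^+}\Lambda^*(r)\;.
\]
\end{theorem}
\begin{proof}
If $x$ is an atom, both right-hand sides vanish. So assume that $\mu(\Bc_r)\to0$. Lemma~\ref{l:basic} gives $\E f(X^x_m)\ge m\mu(\Bc_r)(1-\mu(\Bc_r))^{m-1}\Lambda(r)$. The first claim follows by taking $m=\lceil1/\mu(\Bc_r)\rceil$.

Now fix $t>0$ and $r>0$ with $b:=\mu(B_r)\le1/2$. Put
\[
 A:=\Bc_r\cap\{f>t\}\;,\qquad a:=\min\{\mu(A),b\}\;,\qquad c:=\mu(B_r\setminus A)\le b\;.
\]
Suppose that some sample falls in $A$ and none in $B_r\setminus A$. Then one of the closest samples lies in $A$. Indeed, either $B_r$ contains samples, all of which lie in $A$, or the minimal distance equals $r$. This event has probability $(1-c)^m-(1-c-\mu(A))^m$. As $g(u):=m(1-u)^{m-1}$ is non-increasing, that probability is at least
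\[
 \int_c^{c+a}g\ \ge\ \int_b^{b+a}g\ \ge\ \frac ab\int_b^{2b}g\;.
\]
Integrating over $t$ gives $W_m\ge\bigl((1-b)^m-(1-2b)^m\bigr)\Lambda^*(r)$. For $m=\lceil(\ln2)/b\rceil$, the factor in front of $\Lambda^*(r)$ tends to $\frac12-\frac14$ as $r\to0^+$.
\end{proof}

\subsection{Robust Lebesgue \texorpdfstring{$\implies$}{implies} Nearest Neighbor}

The worst rule orders the sample first by distance and then by decreasing $f$. We condition on the first point that is not selected, as is done for random tie-breaking in \cite{CG,CD}. This works for any number of neighbors.

\begin{theorem}\label{t:upper}
If $1\le k_m\le m$ and $k_m/m\to0$, then
\[
 \limsup_{m\to\infty}W_{m,k_m}\le\limsup_{r\to0^+}\Lambda^*(r)\;.
\]
\end{theorem}
\begin{proof}
Let $k<m$. Take independent uniform variables $V,V_1,V_2,\ldots$, independent of the sample. Put $T_i:=(d(x,X_i),-f(X_i),V_i)$ and define $T$ likewise from $X,V$. Order $\R^3$ lexicographically by $\prec$. The $T_i$ are almost surely distinct, and the indices of the $k$ smallest attain the maximum in $W_{m,k}$.

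Let $q(\tau):=\P(T\prec\tau)$ and $\phi(\tau):=\E[f(X)\mid T\prec\tau]$, with $\phi(\tau):=0$ if $q(\tau)=0$. Summing over the index of the $(k+1)$-st smallest value $T_{(k+1)}$ and over the $k$ indices that precede it, we get
\[
 W_{m,k}=m\binom{m-1}{k}\E\bigl[\phi(T)\,q(T)^k(1-q(T))^{m-1-k}\bigr]=\E\,\phi(T_{(k+1)})\;.
\]
Let $r$ be the first coordinate of $\tau$. If $r=0$, then $\phi(\tau)=0$. If $r>0$, then
\[
 \{X\in B_r\}\subset\{T\prec\tau\}\subset\{X\in\Bc_r\}\;,
\]
and hence $\phi(\tau)=\int_0^\infty\P(f(X)>t\mid T\prec\tau)\dif t\le\Lambda^*(r)$. By \eqref{e:compare}, for every $\delta>0$,
\[
 W_{m,k}\le\sup_{0<r<\delta}\Lambda^*(r)+\frac{\int f\dif\mu}{\mu(B_\delta)}\,\P(\text{at most $k$ of $X_1,\ldots,X_m$ lie in $B_\delta$})\;.
\]
For $k=k_m$ the last probability tends to $0$ by the law of large numbers. Let $\delta\to0^+$.
\end{proof}

\subsection{The exact classes of tie-breaking rules}

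We now fix a rule. By Theorem~\ref{t:lower}, its convergence for $\eta$ always forces $x$ to be a Lebesgue point. Two conditions govern the converse. The first is uniform absolute continuity on spheres:
\begin{equation}\label{e:U}\tag{U}
 u(\delta):=\sup\bigl\{\nu_m(A)\bigm| m\in\N,\ r>0,\ A\subset S_r\text{ Borel},\ \mu(A)\le\delta\mu(S_r)\bigr\}\to0
\end{equation}
as $\delta\to0^+$. The second asks for non-increasing functions $h_m\colon[0,\infty)\to[0,\infty)$ with
\begin{equation}\label{e:M}\tag{M}
 \frac{\mathrm d\nu_m}{\mathrm d\mu}(y)\le h_m\bigl(d(x,y)\bigr)\ \text{ for $\mu$-a.e.\ }y\;,\qquad\sup_m\E\,h_m\bigl(d(x,X)\bigr)<\infty\;.
\end{equation}
It is modeled on Faddeev's monotone majorant criterion for singular integrals on the line \cite{Fad}.

\begin{theorem}\label{t:rules}
A rule converges for every bounded $\eta$ having a Lebesgue point at $x$ if and only if \eqref{e:U} holds. It converges for every integrable $\eta$ having a Lebesgue point at $x$ if and only if \eqref{e:M} holds.
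\end{theorem}
\begin{proof}
If $p:=\mu(\{x\})>0$, every rule converges for every $\eta$ by Theorem~\ref{t:upper}. Also $\nu_m\le\mu/p$ by \eqref{e:dom}, so both conditions hold. Assume from now on that $\mu(\{x\})=0$.

\emph{Sufficiency of \eqref{e:U}.} As in \cite{CC}, we split the space into a ball, a sphere and their complement. Since $f$ is bounded, it suffices to show that $\nu_m(A)\to0$ for $A:=\{f>t\}$, $t>0$. Fix $L>0$. For $m>L$, let $r_m$ be the least $r$ with $\mu(\Bc_r)\ge L/m$. Then $0<r_m\to0$ and $\mu(B_{r_m})\le L/m$. By Markov's inequality,
\[
 \theta_m:=\sup_{0<r\le r_m}\frac{\mu(A\cap\Bc_r)}{\mu(\Bc_r)}\to0\;.
\]
We have $\mu(A\cap B_{r_m})\le\theta_mL/m$ and $\mu(A\cap S_{r_m})\le2\theta_m\max\{L/m,\mu(S_{r_m})\}$. The sample misses $\Bc_{r_m}$ with probability at most $e^{-L}$. So \eqref{e:dom} gives
\[
 \nu_m(A)\le L\theta_m+\max\{2L\theta_m,u(2\theta_m)\}+e^{-L}\;.
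\]
Let $m\to\infty$ and then $L\to\infty$.

\emph{Necessity of \eqref{e:U}.} If it fails, there are $\e>0$, integers $m_j$, radii $r_j>0$ and Borel sets $A_j\subset S_{r_j}$ with $\mu(A_j)\le2^{-j}\mu(S_{r_j})$ and $\nu_{m_j}(A_j)>\e$. By \eqref{e:dom}, $m_j\ge2^j\e\to\infty$. Let $\eta$ be the indicator of $\bigcup_jA_j$. Then $\eta(x)=0$ and $\Lambda(r)\le\sum_{j:r_j\le r}2^{-j}\to0$, whereas $\E f(X^x_{m_j})>\e$.

\emph{Sufficiency of \eqref{e:M}.} For $\delta,t>0$, the set $\{y\in B_\delta\mid h_m(d(x,y))>t\}$ is an open or closed ball around $x$ with radius in $[0,\delta]$. The integral of $f$ over it is at most its measure times $\sup_{0<r\le\delta}\Lambda(r)$. Integrating over $t$, and using Lemma~\ref{l:basic} outside $B_\delta$, we get
\[
 \E f(X^x_m)\le\E\,h_m\bigl(d(x,X)\bigr)\sup_{0<r\le\delta}\Lambda(r)+m\bigl(1-\mu(B_\delta)\bigr)^{m-1}\int f\dif\mu\;.
\]
Let $m\to\infty$ and then $\delta\to0^+$.

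\emph{Necessity of \eqref{e:M}.} The sets $Z_j:=\{y\mid 2^{-j-1}<\mu(\Bc_{d(x,y)})\le2^{-j}\}$, $j\ge0$, partition $\cX\setminus\{x\}$. Consider the Banach space of classes of Borel functions $g$ with $2^j\int_{Z_j}|g|\dif\mu\to0$, normed by the supremum of this sequence. Such a $g$ is integrable, and we may set $g(x)=0$. If $2^{-j-1}<\mu(\Bc_r)\le2^{-j}$, then $\Bc_r\setminus\{x\}\subset\bigcup_{i\ge j}Z_i$. The mean of $|g|$ on $\Bc_r$ is therefore at most $4\sup_{i\ge j}2^i\int_{Z_i}|g|\dif\mu$. Thus $x$ is a Lebesgue point for $g$, and $\int g\dif\nu_m\to0$ by hypothesis.

Let $a_{m,j}\le m$ be the essential supremum of $\mathrm d\nu_m/\mathrm d\mu$ on $Z_j$, or $0$ if $Z_j$ is null. The functional $g\mapsto\int g\dif\nu_m$ has norm $\sum_j2^{-j}a_{m,j}$. By the Banach--Steinhaus theorem, these norms are bounded in $m$. Define
\[
 h_m(r):=\sup\{a_{m,j}\mid\mu(\Bc_r)\le2^{-j}\}\;.
\]
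This function is non-increasing, and $h_m(d(x,\cdot))$ dominates the density. Since the set $\{y\mid\mu(\Bc_{d(x,y)})\le2^{-j}\}$ has measure at most $2^{-j}$, we have $\E\,h_m(d(x,X))\le\sum_j2^{-j}a_{m,j}$.
\end{proof}

The next example is a variation on \cite[Examples~1 and~2]{CC}.

\begin{example}\label{ex:sharp}
Let $\cX=\R$, $x=0$ and $b_n:=4^{-n^2}$ for $n\ge0$. Given $c_n\in(0,1]$, set
\[
 \mu(\{1/n\}):=c_nb_n\;,\qquad\mu(\{-1/n\}):=b_{n-1}-(1+c_n)b_n\;,\qquad n\ge1\;.
\]
Then $\mu(\Bc_{1/n})=b_{n-1}$ and $\mu(B_{1/n})=b_n$.

\emph{The constants $1$ and $1/4$ are optimal.} For $\eta=\I_{\R\setminus\{0\}}$ we have $W_m=\Lambda^*(r)=1$. Now take $c_n=1$ and $\eta=\I_{(0,\infty)}$. Then $\limsup_r\Lambda^*(r)=1$, and
\[
 W_m=\sum_{n\ge1}\bigl((1-b_n)^m-(1-2b_n)^m\bigr)\;.
\]
The $n$-th term is at most $\min\{mb_n,1/(mb_n)\}$. So, for $L>1$, the terms with $mb_n\notin[1/L,L]$ add up to at most $3/L$. For large $m$ there is at most one other term, and it equals $e^{-mb_n}-e^{-2mb_n}+o(1)\le\frac14+o(1)$. Hence $\limsup_mW_m\le\frac14$.

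\emph{Condition \eqref{e:U} implies none of \eqref{e:cc1}, \eqref{e:cc2}, \eqref{e:M}.} Take $c_n=1/n$ and the rule that prefers positive points. Let $\delta<1/2$. A non-empty $A\subset S_{1/n}$ with $\mu(A)\le\delta\mu(S_{1/n})$ must be $\{1/n\}$, and the least possible $n$ tends to infinity as $\delta\to0^+$. By \eqref{e:dom}, $\nu_m(A)\le1/n$, so \eqref{e:U} holds. Condition \eqref{e:cc1} fails because $b_{n-1}/b_n\to\infty$. Condition \eqref{e:cc2} fails for $\eta=\I_{(0,\infty)}$: at $r=1/n$, its left side tends to $1$ as $m\to\infty$, and its right side tends to $0$ as $n\to\infty$. Finally, $\eta=\sum_nn\I_{\{1/n\}}$ is integrable and has a Lebesgue point at $0$, but $\Lambda^*(1/n)\ge1$. Our rule attains $W_m$ for this $\eta$, so it does not converge, and \eqref{e:M} fails.
\end{example}

\subsection{Lebesgue \texorpdfstring{$\iff$}{iff} Nearest Neighbor: exact conditions}

Theorems~\ref{t:lower}--\ref{t:rules} and Example~\ref{ex:sharp} together prove the following.

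\begin{theorem}\label{t:point}
Let $x$ be a point of the support of $\mu$ in an arbitrary metric space.
\begin{enumerate}
\item For every integrable $\eta$,
\[
 \tfrac14\limsup_{r\to0^+}\Lambda^*(r)\le\limsup_{m\to\infty}W_m\le\limsup_{r\to0^+}\Lambda^*(r)\;,
\]
and both constants are optimal. In particular, every rule converges if and only if $x$ is a robust Lebesgue point.
\item For a given rule, the equivalence
\begin{equation}\label{e:equiv}
 x\text{ is a Lebesgue point for }\eta\iff\eta(X^x_m)\to\eta(x)\text{ in }\cL^1
\end{equation}
holds for all bounded Borel $\eta$ if and only if \eqref{e:U} holds. It holds for all integrable $\eta$ if and only if \eqref{e:M} holds.
\end{enumerate}
\end{theorem}

As a special case we recover \cite[Theorem~5 and Corollary~1]{CC}, without boundedness.

\begin{corollary}\label{c:cc}
Let $\eta$ be integrable. Then \eqref{e:equiv} holds under \eqref{e:cc1}, under \eqref{e:cc2}, and for every rule given by an ISIMIN.
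\end{corollary}
\begin{proof}
By Theorem~\ref{t:lower}, only the implication from left to right needs proof. Under \eqref{e:cc1}, Lebesgue points are robust by \eqref{e:compare}.

For an ISIMIN, let $h_m(r)$ be the sum over $i$ of the probability that index $i$ is selected when the $i$-th distance is set to $r$. By Fubini's theorem, $h_m(d(x,\cdot))$ is a density of $\nu_m$. It satisfies
\[
 m(1-\mu(\Bc_r))^{m-1}\le h_m(r)\le m(1-\mu(B_r))^{m-1}\;.
\]
Hence $h_m$ is non-increasing, and \eqref{e:M} holds.

Under \eqref{e:cc2}, compare $X^x_m$ with the closest sample $\tilde X_m$ of least index, which is given by an ISIMIN. Both lie on the same sphere, and almost surely they can differ only on the countably many spheres of positive measure. So $\E[(f\I_{B_R})(X^x_m)]\le\max\{1,C\}\,\E f(\tilde X_m)$ for some $R>0$ and all large $m$. The right side tends to $0$, and so does the contribution of $\cX\setminus B_R$, by Lemma~\ref{l:basic}.
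\end{proof}

\section{From one point to almost every point}\label{s:ae}

From now on $(\cX,d)$ is complete and separable, and all measures $\mu$ are Borel probability measures. In particular, they are inner regular and their supports have full measure.

\subsection{Two geometric conditions}

\begin{definition}[Nagata dimension]
A set $A\subset\cX$ has \emph{finite Nagata dimension in $\cX$} if there are $\rho>0$ and $N\in\N$ with the following property. Whenever $x_1,\ldots,x_n\in A$ and $y\in\cX$ satisfy $d(x_i,y)<\rho$ for all $i$ and $d(x_i,y)<d(x_i,x_j)$ for all $i\ne j$, we have $n\le N$. A set is \emph{$\sigma$-finite dimensional} if it is a countable union of such sets.
\end{definition}

This is the usual requirement that families of small closed balls centered in $A$, none containing the center of another, have bounded multiplicity; see \cite[Section~3]{Pes}. We use the following theorem of Preiss \cite{Pre83}, proved in detail by Assouad and Quentin de Gromard \cite{AQ}.

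\begin{quote}
\textbf{Differentiation theorem.} \emph{If $\cX$ is $\sigma$-finite dimensional, then for every $\mu$ and every $\mu$-integrable $\eta$, the mean of $\eta$ on $\Bc_r(x)$ tends to $\eta(x)$ as $r\to0^+$, for $\mu$-almost every $x$.}
\end{quote}

Applying it to $|\eta-q|$ for all rational $q$ shows that almost every point is a Lebesgue point.

The second condition concerns exact equalities between distances. For a finite binary word $s$, let $[s]$ be the set of infinite binary sequences that begin with $s$.

\begin{definition}[Isosceles Cantor set, tame space]
An \emph{isosceles Cantor set} in $\cX$ is the image of a continuous injection $\gamma\colon\{0,1\}^\N\to\cX$ such that, for every finite word $s$,
\[
 d(x,y)=d(x,y')\qquad\text{for all }x\in\gamma([s1])\text{ and }y,y'\in\gamma([s0])\;.
\]
We call $\cX$ \emph{tame} if it is $\sigma$-finite dimensional and contains no isosceles Cantor set.
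\end{definition}

The common distance may depend on $x$, so an isosceles Cantor set is not required to be ultrametric.

\subsection{Tame \texorpdfstring{$\implies$}{implies} negligible spheres}

Call a Borel set $A$ \emph{tie-free} if $\mu(A\cap S_r(x))=0$ for all $x\in A$ and $r>0$. The next theorem is the key step. If ties persist inside every subset of positive measure, then a point can be split into a tied pair again and again while all earlier ties are kept. The limit of this process is an isosceles Cantor set. For the Euclidean norm, the conclusion could also be reached by decomposing $\mu$ along spheres of increasing dimension, as in \cite[Lemma~3.1]{Ryb}.

\begin{theorem}\label{t:tiefree}
If $\cX$ contains no isosceles Cantor set, then every $\mu$ is concentrated on a countable union of tie-free sets.
\end{theorem}
\begin{proof}
For rationals $0<p<q$, let $E_{p,q}$ be the set of pairs $(x,y)$ such that
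\[
 p<d(x,y)<q\qquad\text{and}\qquad2\mu\bigl(S_{d(x,y)}(x)\bigr)>\mu\bigl(B_q(x)\setminus\Bc_p(x)\bigr)\;.
\]
These sets are Borel by Fubini's theorem. They have two properties.
\begin{itemize}
\item[(a)] If $(x,y),(x,y')\in E_{p,q}$, then $d(x,y)=d(x,y')>0$. Indeed, two disjoint spheres cannot each carry more than half of the mass of the annulus.
\item[(b)] If $r>0$ and $\mu(S_r(x))>0$, then $\{x\}\times S_r(x)\subset E_{p,q}$ for some $p,q$. Indeed, the mass of the annulus tends to $\mu(S_r(x))$ as $p\uparrow r$ and $q\downarrow r$.
\end{itemize}
Among the countable unions of tie-free sets, choose one of maximal measure, and let $Z$ be its complement. Every tie-free subset of $Z$ is null. Suppose that $\mu(Z)>0$.

Let $A\subset Z$ be Borel with $\mu(A)>0$. We claim that $(\mu\otimes\mu)(E_{p,q}\cap A^2)>0$ for some $p,q$. Otherwise the Borel set
\[
 A':=\bigl\{x\in A\bigm|\mu(\{y\in A\mid(x,y)\in E_{p,q}\})=0\text{ for all }p,q\bigr\}
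\]
has the same measure as $A$. It is tie-free by (b), which is a contradiction.

We can therefore apply Lemma~\ref{l:perfect} (Appendix~\ref{s:app}). It gives a continuous map $\gamma\colon\{0,1\}^\N\to Z$ such that each product $\gamma([s1])\times\gamma([s0])$ lies in a single $E_{p,q}$. By (a), $\gamma$ is injective and its image is an isosceles Cantor set. This contradicts the hypothesis, so $\mu(Z)=0$.
\end{proof}

\begin{corollary}\label{c:spheres}
If $\cX$ is tame, then for every $\mu$ and $\mu$-almost every $x$,
\[
 \mu(S_r(x))/\mu(B_r(x))\to0\;,\qquad r\to0^+\;.
\]
\end{corollary}
\begin{proof}
If $A$ is tie-free and $x\in A$, then $\mu(S_r(x))\le\mu(\Bc_r(x)\setminus A)$. By the differentiation theorem, the right side is $o(\mu(\Bc_r(x)))$ for almost every $x\in A$. Since $\mu(B_r(x))=\mu(\Bc_r(x))-\mu(S_r(x))$, the claim holds at these points. Theorem~\ref{t:tiefree} completes the proof.
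\end{proof}

\subsection{Not tame \texorpdfstring{$\implies$}{implies} failure on a large set}

We construct a Cantor set and attach to each of its cells an atom that is much lighter than the cell, but much heavier than each child of the cell. Measures of this type are due to Preiss \cite{Pre79,Pre83}, and Pestov \cite{Pes} used them to defeat the $k$-Nearest Neighbor classifier in every space that is not $\sigma$-finite dimensional. Our treatment of that case follows their idea. The new point is that an isosceles Cantor set supports the same construction, even when the differentiation theorem holds.

\begin{lemma}\label{l:split}
If $\cX$ is not tame, there is a non-empty family $\cC$ of non-empty closed sets with the following property. For all $C\in\cC$, $n\ge2$ and $\delta>0$, there are $y\in C$ and subsets $C_1,\ldots,C_n\in\cC$ of $C$ such that $\{y\}\cup C_1\cup\dots\cup C_n$ has diameter at most $\delta$ and
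\begin{equation}\label{e:split}
 0<d(x,y)\le d(x,x')\qquad\text{for all }x\in C_i,\ x'\in C_j,\ i\ne j\;.
\end{equation}
If $\cX$ contains an isosceles Cantor set, we can also ensure that $d(x,y)=d(x,x')$ when $i<j$.
\end{lemma}
\begin{proof}
Suppose first that $\gamma$ parametrizes an isosceles Cantor set, and let $\cC$ consist of the sets $\gamma([s])$. Given $C=\gamma([s])$, put $y:=\gamma(s000\ldots)$. The compact sets $\gamma([s0^l1])$ avoid $y$ and shrink to $y$ as $l\to\infty$. So we can choose $l_1<\dots<l_n$ such that the sets $C_i:=\gamma([s0^{l_i}1])$ satisfy
\[
 \max_{C_1}d(\cdot,y)\le\delta/2\qquad\text{and}\qquad\max_{C_{i+1}}d(\cdot,y)\le\min_{C_i}d(\cdot,y)\;.
\]
Let $i<j$, $x\in C_i$ and $x'\in C_j$. Both $x'$ and $y$ lie in $\gamma([s0^{l_i}0])$. Hence $d(x,x')=d(x,y)\ge d(x',y)>0$, which gives \eqref{e:split} in both orders.

Suppose now that $\cX$ is not $\sigma$-finite dimensional. Let $O$ be the union of all $\sigma$-finite dimensional open sets. By the Lindel\"of property, $O$ is $\sigma$-finite dimensional, so $P:=\cX\setminus O$ is non-empty. If an open set $U$ meets $P$, then $U\cap P$ does not have finite Nagata dimension in $\cX$, since otherwise $U\subset O$. Let $\cC$ consist of the closed balls of positive radius centered in $P$.

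Given $C=\Bc_R(c)$ with $c\in P$, put $\rho:=\min\{R,\delta\}/4$. There are $x_1,\ldots,x_n\in P\cap B_\rho(c)$ and $y\in\cX$ with $d(x_i,y)<\rho$ and $d(x_i,y)<d(x_i,x_j)$ for $i\neq j$. In particular, $y$ is none of the $x_j$. These inequalities are strict, so sufficiently small closed balls $C_i$ around the $x_i$ satisfy \eqref{e:split}. They can be taken inside $B_{2\rho}(c)\subset C$, which also contains $y$.
\end{proof}

\begin{theorem}\label{t:bad}
Suppose that $\cX$ is not tame. Let $\e\in(0,1)$, and let $1\le k_m\le m$ with $k_m/m\to0$. There are a measure $\mu$, a compact subset $K$ of its support with $\mu(K)=1-\e$, and integers $m_1<m_2<\cdots$ such that, for every $x\in K$:
\begin{enumerate}
\item $\limsup_{r\to0^+}\mu(S_r(x))/\mu(B_r(x))=\infty$;
\item with probability at least $1-2/j$, there is a set $I\subset\{1,\ldots,m_j\}$ of size $k_{m_j}$, admissible for $x$, such that $X_i\notin K$ for all $i\in I$.
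\end{enumerate}
If $\cX$ contains an isosceles Cantor set, we can also ensure that $\mu$-almost every point is a Lebesgue point for $\I_K$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $N_0:=1$. Given $N_{j-1}$, let $a_j:=\e2^{-j}/N_{j-1}$. By the law of large numbers, there is $m_j$, larger than its predecessors, such that a binomial variable with parameters $(m_j,a_j)$ is at least $k_{m_j}$ with probability at least $1-1/j$. Then choose $n_j\ge2^j$ so that $N_j:=n_jN_{j-1}$ satisfies
\begin{equation}\label{e:param}
 N_j\ge jm_j\qquad\text{and}\qquad N_ja_j\ge j\;.
\end{equation}

\emph{Cells.} Take any member of $\cC$ as the cell of generation $0$. To each cell $C$ of generation $j-1$, apply Lemma~\ref{l:split} with $n=n_j$. Call $y$ the \emph{hub} of $C$, and call $C_1,\ldots,C_{n_j}$ its \emph{children}. By \eqref{e:split}, the children are disjoint and avoid the hub. We take $\delta\le1/j$. For $j\ge2$, we also take $\delta$ no larger than the distance from $C$ to the hub of its parent, which is positive. Generation $j$ thus consists of $N_j$ disjoint closed cells of diameter at most $1/j$.

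\emph{The measure.} By completeness, each address $(i_j)_j\in\prod_j\{1,\ldots,n_j\}$ determines a point, which depends continuously on the address. Let $K$ be the compact set of these points, and let $\lambda$ be the image of the product of the uniform laws. The set $H$ of hubs is disjoint from $K$, because the hub of a cell lies in no cell of a later generation. Define $\mu$ as $(1-\e)\lambda$ plus, for each $j\ge1$, a mass $a_j$ at the hub of each cell of generation $j-1$. This is a probability measure with $\mu(K)=1-\e$, and its support contains $K$. Each cell $C$ of generation $j$ satisfies
\begin{equation}\label{e:cell}
 \mu(C\cap K)=\frac{1-\e}{N_j}\;,\qquad\mu(C\setminus K)=\frac{\e2^{-j}}{N_j}\;.
\end{equation}

\emph{Items 1 and 2.} Fix $x\in K$. Let $C^j$ be its cell of generation $j$, let $y_j$ be the hub of $C^{j-1}$, and put $r_j:=d(x,y_j)$. The choice of $\delta$ gives $0<r_j\le1/j$, and $r_j\le r_{j-1}$ for $j\ge2$. We claim that
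\begin{equation}\label{e:inside}
 B_{r_j}(x)\cap(K\cup H)\subset C^j\;.
\end{equation}
The left side is contained in $C^{j-1}$. This is clear for $j=1$, and follows by induction from $r_j\le r_{j-1}$ for $j\ge2$. A point of $(K\cup H)\cap C^{j-1}$ outside $C^j$ is either $y_j$ or belongs to another child of $C^{j-1}$. By \eqref{e:split}, its distance from $x$ is at least $r_j$. This proves \eqref{e:inside}.

It follows that $\mu(B_{r_j}(x))\le1/N_j$, while $\mu(S_{r_j}(x))\ge a_j\ge j/N_j$. This is item~1. By \eqref{e:param} and the choice of $m_j$, the event
\begin{equation}\label{e:event}
 \text{none of $X_1,\ldots,X_{m_j}$ lies in $B_{r_j}(x)$, and at least $k_{m_j}$ of them equal $y_j$}
\end{equation}
has probability at least $1-2/j$. Since $y_j\notin K$, this gives item~2.

\emph{Lebesgue points.} Assume that the last assertion of Lemma~\ref{l:split} holds. Under $\lambda$, the event $n_j-i_j<n_j/j^2$ has probability at most $j^{-2}+2^{-j}$. By the Borel--Cantelli lemma, $\lambda$-almost every $x$ has $n_j-i_j\ge n_j/j^2$ for all large $j$. Take such $x$ and $j$, and let $r_j\le r<r_{j-1}$. The ball $\Bc_r(x)$ contains the $n_j-i_j$ children of $C^{j-1}$ of index larger than $i_j$, and it is contained in $B_{r_{j-1}}(x)$. By \eqref{e:cell} and \eqref{e:inside},
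\[
 \frac{\mu(\Bc_r(x)\setminus K)}{\mu(\Bc_r(x))}\le\frac{\e2^{1-j}/N_{j-1}}{(1-\e)(n_j-i_j)/N_j}\le\frac{\e}{1-\e}\,j^22^{1-j}\;.
\]
The bound tends to $0$, so $x$ is a Lebesgue point for $\I_K$. The hubs are atoms, hence also Lebesgue points.
\end{proof}

\subsection{Lebesgue \texorpdfstring{$\iff$}{iff} Nearest Neighbor, almost everywhere}

We can now state the main result.

\begin{theorem}\label{t:main}
For a complete separable metric space $\cX$, the following are equivalent:
\begin{enumerate}
\item $\cX$ is $\sigma$-finite dimensional and contains no isosceles Cantor set;
\item for every $\mu$, we have $\mu(S_r(x))/\mu(B_r(x))\to0$ as $r\to0^+$ at $\mu$-almost every $x$;
\item for every $\mu$, condition \eqref{e:cc1} holds at $\mu$-almost every $x$;
\item for every $\mu$ and every integrable $\eta$, at $\mu$-almost every $x$, every rule satisfies $\eta(X^x_m)\to\eta(x)$ in $\cL^1$.
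\end{enumerate}
These conditions imply:
\begin{enumerate}
\item[5.] for every $\mu$, there is a $\mu$-null set outside which \eqref{e:equiv} holds for all integrable $\eta$ and all rules.
\end{enumerate}
Condition 5 fails whenever $\cX$ contains an isosceles Cantor set. Hence it is equivalent to the others when $\cX$ is $\sigma$-finite dimensional.
\end{theorem}
\begin{proof}
Corollary~\ref{c:spheres} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Corollary~\ref{c:cc} gives $3\Rightarrow5$. Under condition 1, the differentiation theorem and condition 5 together give condition 4.

If condition 1 fails, apply Theorem~\ref{t:bad} with $k_m=1$ and take $\eta=\I_K$. At every $x\in K$, condition \eqref{e:cc1} fails and $W_{m_j}\ge1-2/j$. So conditions 3 and 4 fail. If $\cX$ contains an isosceles Cantor set, almost every $x\in K$ is moreover a Lebesgue point for $\eta$, so condition 5 fails.
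\end{proof}

The theorem does not decide condition 5 in spaces that have no isosceles Cantor set and are not $\sigma$-finite dimensional. We conclude the section by checking tameness in the standard examples.

\begin{proposition}
Finite-dimensional normed spaces and complete connected Riemannian manifolds are tame. A complete separable ultrametric space is tame if and only if it is countable.
\end{proposition}
\begin{proof}
The first part is Stone's cone argument \cite{Sto}. Suppose that the space is not tame, and fix a bounded $C\in\cC$ from Lemma~\ref{l:split}. By compactness, there is $\delta>0$ such that $\exp_y$ is $2$-Lipschitz on the closed $\delta$-ball of the tangent space for all $y\in C$. In a normed space we read $\exp_yv=y+v$. Apply the lemma with this $\delta$ and any $n$, and pick $x_i\in C_i$. Write $x_i=\exp_y(r_iv_i)$, where $r_i=d(x_i,y)>0$ and $\|v_i\|=1$. If $i\neq j$ and $r_j\le r_i$, then
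\[
 r_i\le d(x_i,x_j)\le(r_i-r_j)+2r_j\|v_i-v_j\|\;.
\]
So the unit vectors $v_i$ are $\frac12$-separated, and a volume comparison gives $n\le5^{\dim\cX}$. This is a contradiction, since $n$ is arbitrary.

An ultrametric space has finite Nagata dimension, with $N=1$. If it is countable, it contains no Cantor set. Otherwise it contains a non-empty perfect set. Choose recursively closed balls $C_s$ centered in that set, with positive radii tending to $0$, such that $C_{s0}$ and $C_{s1}$ are disjoint subsets of $C_s$. By the ultrametric inequality, $d$ is constant on $C_{s1}\times C_{s0}$. The limit set is therefore an isosceles Cantor set.
\end{proof}

\section{Tame spaces and nearest neighbor classification}\label{s:class}

Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d.\ in $\cX\times\{0,1\}$. Let $\mu$ be the law of $X$, and let $\eta(x)=\P(Y=1\mid X=x)$.

\begin{definition}[Selection rule]
A \emph{selection rule} for $(k_m)$ chooses a set $I_m\subset\{1,\ldots,m\}$ of size $k_m$ that is admissible for $X$. The choice is a measurable function of $X,X_1,\ldots,X_m$ and of a random variable $\Theta_m$ independent of the labeled data. The classifier predicts $\hat Y_m=1$ if $\hat\eta_m:=k_m^{-1}\sum_{i\in I_m}Y_i\ge1/2$, and $\hat Y_m=0$ otherwise.
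\end{definition}

Unlike an ISIMIN, a selection rule may use the positions of the tied points.

\begin{theorem}\label{t:class}
Let $\cX$ be complete and separable, and fix $1\le k_m\le m$ with $k_m\to\infty$ and $k_m/m\to0$. The following are equivalent:
\begin{enumerate}
\item $\cX$ is tame;
\item for every law of $(X,Y)$ and every selection rule with one neighbor,
\[
 \P(\hat Y_m\ne Y)\to2\,\E\bigl[\eta(X)(1-\eta(X))\bigr]\;;
\]
\item for every law of $(X,Y)$ and every selection rule with $k_m$ neighbors,
\[
 \P(\hat Y_m\ne Y)\to\E\min\{\eta(X),1-\eta(X)\}\;.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cX$ be tame, and write $W_{m,k}(x)$ for the worst-case error at $x$. By the differentiation theorem, Corollary~\ref{c:spheres} and \eqref{e:compare}, almost every point is a robust Lebesgue point for $\eta$. By Theorem~\ref{t:upper} and dominated convergence, both $\int W_{m,1}\dif\mu$ and $\int W_{m,k_m}\dif\mu$ tend to $0$.

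Condition on $X,X_1,\ldots,X_m,\Theta_m$. Then $I_m$ is fixed, and the labels are independent with means $\eta(X),\eta(X_1),\ldots,\eta(X_m)$. If $I_m=\{i\}$, the conditional probability of error is
\[
 2\eta(X)(1-\eta(X))+(1-2\eta(X))\bigl(\eta(X_i)-\eta(X)\bigr)\;.
\]
The last term has expected absolute value at most $\int W_{m,1}\dif\mu$, which proves item~2. With $k_m$ neighbors, the conditional variance of $\hat\eta_m$ is at most $1/(4k_m)$, so
\[
 \E|\hat\eta_m-\eta(X)|\le\frac1{2\sqrt{k_m}}+\int W_{m,k_m}\dif\mu\to0\;.
\]
The excess risk is at most twice the left side, because $|2\eta(X)-1|\le2|\hat\eta_m-\eta(X)|$ whenever $\hat Y_m$ differs from the Bayes prediction. This proves item~3.

If $\cX$ is not tame, apply Theorem~\ref{t:bad} to the constant sequence $1$ or to $(k_m)$. Let $Y=\I_K(X)$, so that both claimed limits are $0$. Break ties in favor of points outside $K$, and then by index. Item~2 of Theorem~\ref{t:bad} gives $\P(\hat Y_{m_j}\ne Y)\ge(1-\e)(1-2/j)$.
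\end{proof}

A failing rule need not be tailored to the distribution.

\begin{example}
Give $\{0,1\}^\N$ the distance $2^{-l}$, where $l$ is the length of the longest common prefix. Break ties by the alphabetical order of the sample strings, and then by index. The whole space is an isosceles Cantor set, with $\gamma$ the identity. In the proof of Theorem~\ref{t:bad}, each cell $C^{j-1}$ is a cylinder $[s]$ containing $S_{r_j}(x)$, and its hub $y_j=s000\ldots$ is its alphabetically first element. On the event \eqref{e:event}, the rule therefore selects only copies of $y_j$. Hence, for every $\e>0$, there is a noiseless problem on which the risk of this $1$-Nearest Neighbor classifier has upper limit at least $1-\e$. On the same problem, the risk tends to $0$ under every ISIMIN, by \cite[Theorem~8]{CC}.
\end{example}

\appendix

\section{A Perfect Set Lemma}\label{s:app}

The following lemma was used in Theorem~\ref{t:tiefree}. It is in the spirit of the theorems of Eggleston \cite{Egg} and Mycielski \cite{Myc} on products of perfect sets inside sets of positive or full measure.

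\begin{lemma}\label{l:perfect}
Let $\mu$ be a Borel probability measure on a complete separable metric space $\cX$, and let $Z$ be a Borel set with $\mu(Z)>0$. Let $\cE$ be a countable family of Borel subsets of $\cX^2$. Suppose that for each Borel $A\subset Z$ with $\mu(A)>0$ there is $E\in\cE$ with $(\mu\otimes\mu)(E\cap A^2)>0$. Then there are a continuous map $\gamma\colon\{0,1\}^\N\to Z$ and sets $E_s\in\cE$ such that
\[
 \gamma([s1])\times\gamma([s0])\subset E_s\qquad\text{for every finite word }s\;.
\]
\end{lemma}
\begin{proof}
List the finite words as $w_1,w_2,\ldots$ by non-decreasing length, so that $w_1$ is the empty word. Put $T_1:=\{w_1\}$ and $T_{n+1}:=(T_n\setminus\{w_n\})\cup\{w_n0,w_n1\}$. Then $w_n\in T_n$, and each $a\in\{0,1\}^\N$ has exactly one prefix $a[n]$ in $T_n$. For $i\in\{0,1\}$, let $\pi_i\colon Z^{T_{n+1}}\to Z^{T_n}$ rename the coordinate $w_ni$ as $w_n$ and discard its sibling.

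We construct compact sets $G_n\subset Z^{T_n}$ of positive product measure, and sets $E_{w_n}\in\cE$, such that:
\begin{itemize}
\item[(i)] $\pi_0(G_{n+1})\cup\pi_1(G_{n+1})\subset G_n$;
\item[(ii)] $(z_{w_n1},z_{w_n0})\in E_{w_n}$ for all $z\in G_{n+1}$;
\item[(iii)] each coordinate projection of $G_n$ has diameter at most $1/n$.
\end{itemize}
By separability and inner regularity, every Borel subset of $Z^{T_n}$ of positive measure contains a compact set of positive measure that satisfies (iii). This gives $G_1$.

Given $G_n$, write its points as $(z',v)$, where $v$ is the coordinate $w_n$. Put $A_{z'}:=\{v\mid(z',v)\in G_n\}$. For $E\in\cE$, consider the Borel set
\[
 G^E:=\bigl\{z\in Z^{T_{n+1}}\bigm|\pi_0z\in G_n,\ \pi_1z\in G_n,\ (z_{w_n1},z_{w_n0})\in E\bigr\}\;.
\]
By Fubini's theorem, its measure is the integral over $z'$ of $(\mu\otimes\mu)(E\cap A_{z'}^2)$. The sum of these integrands over $E\in\cE$ is positive whenever $\mu(A_{z'})>0$, and this happens for a set of $z'$ of positive measure. So some $G^E$ has positive measure. Take $E_{w_n}:=E$, and let $G_{n+1}\subset G^E$ be a compact set of positive measure satisfying (iii).

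For $a\in\{0,1\}^\N$, the non-empty compact sets $\{z_{a[n]}\mid z\in G_n\}$ decrease by (i). By (iii), they intersect in a single point $\gamma(a)\in Z$. If $a[n]=b[n]$, then $d(\gamma(a),\gamma(b))\le1/n$, so $\gamma$ is continuous.

Finally, let $a\in[w_n1]$ and $b\in[w_n0]$. For $l>n$, consider the non-empty compact sets $P_l:=\{(z_{a[l]},z_{b[l]})\mid z\in G_l\}$. The words $a[l]$ and $b[l]$ are distinct, so at most one of them is split at step $l$. Hence (i) gives $P_{l+1}\subset P_l$. The intersection of the $P_l$ is non-empty, and its only possible element is $(\gamma(a),\gamma(b))$. So this pair lies in $P_{n+1}$, which is contained in $E_{w_n}$ by (ii).
\end{proof}

\end{document}
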